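# Optimal Time Complexity of Parallel Stochastic Optimization under Data-Dependent Computation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the wall-clock time that parallel workers need to find an $\varepsilon$-stationary point of a smooth nonconvex function. Existing optimal time complexities assume that the time spent on a stochastic gradient is independent of its value. This assumption fails when the sample determines the cost, as with rollouts of variable length. We determine the minimax time complexity without it. The result holds for every distribution of computation lengths, every list of worker speeds, and every noise moment $p\in(1,\infty]$. For $\varepsilon$ sufficiently below the noise level, our upper and lower bounds agree up to universal constants in the time and in $\varepsilon$. The upper bound is attained by *RAndom Cutoffs with Exchangeable averaging* (RACE), which censors computations at random, reweights the survivors, and always meets its deadline. The lower bound applies to all randomized asynchronous algorithms. For identical workers, RACE needs no knowledge of the length distribution and matches algorithms that see every length in advance.

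## 1 Introduction

The cost of a stochastic gradient often depends on the sample. In reinforcement learning with language models, for example, a rollout may last ten turns or ten thousand. Its length is unknown until it ends, and it is correlated with the reward. A parallel optimizer must decide how long to wait for such samples.

When computation times are unrelated to the samples, this decision is well understood. Tyurin and Richtárik [1] proved that Rennala SGD, which averages the first gradients to arrive, is optimal for workers of fixed speeds. Later work treats time-varying speeds [2], heavy-tailed noise [3], and random computation times [4, 5]. In these models the times are fixed in advance or independent of the gradient noise; see, e.g., the explicit assumption in [5, Section 3].

In this work, the dependence is arbitrary. Suppose that half of the samples are fast and have noise $+\sigma$, while the others are slow and have noise $-\sigma$. With many workers, the first arrivals have bias $\sigma$. Waiting for every sample removes the bias, but its expected cost can be infinite. To our knowledge, the optimal time complexity in this setting has remained open, even for identical workers and bounded variance.

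There are three difficulties. First, a few slow samples may carry most of the signal. Second, a deadline is itself a form of data-dependent censoring, and can bias an otherwise unbiased estimator. Third, a lower bound must account for algorithms that abort computations adaptively and divide their effort among many length scales.

### 1.1 Our contribution

- **Minimax time complexity.** We show that the optimal time is of order $(L\Delta/\varepsilon^2)\,t_\star(\varepsilon/\sigma)$, where the time scale $t_\star$ is defined in (4). We give closed forms for identical workers, and for arbitrary speeds when $p\le2$.
- **An optimal method under a hard deadline.** RACE attains this time, and its deadlines introduce no bias. With identical workers, it uses a single power-law cutoff rule for all length distributions.
- **A lower bound for all algorithms.** We construct a chain of hidden directions in which each sample reveals a length-dependent fraction of the next direction.
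- **Separations.** With bounded variance and bounded mean length, arbitrarily many workers can be no faster than one, up to a constant. With bounded noise, random cutoffs can be polynomially faster than every fixed cutoff.

## 2 Background

**Objective and oracle.** We write $|\cdot|$ for the Euclidean norm, $\|Z\|_a=(\mathbb E|Z|^a)^{1/a}$, and $u\wedge v=\min(u,v)$. The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$. At a point $x$, a sample $\xi$ determines a vector $g(x,\xi)$ and a *length* $\tau(x,\xi)\in\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$. For all $x$ and $u$, we assume
$$
\mathbb E g(x,\xi)=\nabla f(x),\qquad \|g(x,\xi)-\nabla f(x)\|_p\le\sigma,\qquad \mathbb P\{\tau(x,\xi)>u\}\le\mathbb P\{\tau>u\}. \tag{1}
$$
Here $\tau$ is a reference random variable on $\overline{\mathbb N}$. The joint law of gradient and length is otherwise arbitrary, and it may change with $x$.

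**Workers and deadlines.** There are $n$ workers with speeds $s_1\ge\dots\ge s_n>0$. In a *trial*, an idle worker $i$ receives a point $x$ and draws a fresh sample. It returns the gradient and the length after $\tau(x,\xi)/s_i$ seconds, and reveals nothing before then. A trial may be aborted at any time, in which case it is lost. Communication is free.

An algorithm is any randomized rule that starts and aborts trials based on the past, with finitely many starts in bounded time. Simultaneous completions are processed in worker order, before any abort or start. The algorithm may know $L,\Delta,\sigma,p$, the speeds, and the law of $\tau$.

Let $T_\star(\varepsilon)$ be the infimum of the deadlines $T$ for which some algorithm outputs, by time $T$, a point with $\mathbb E|\nabla f(\widehat x)|\le\varepsilon$ on every instance in every dimension.

**Exponents.** Throughout,
$$
p'=\frac p{p-1},\qquad r=\min\{1,p'/2\},\qquad \beta=\frac r{1-r}\in[1,\infty].
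$$
Bounded variance gives $r=1$, and bounded noise gives $r=1/2$. To a relative accuracy $\delta\in(0,1)$ we associate
$$
q=\delta^{p'},\qquad Q=\min\{u\in\overline{\mathbb N}:\mathbb P\{\tau>u\}\le q\}.
$$
By Hölder's inequality, the noise on an event of probability $q$ contributes at most $\sigma\delta$ to the mean. Samples longer than $Q$ can therefore be ignored at this accuracy.

## 3 Proposed Method and Theory

RACE works in rounds of equal duration. In each round, the workers run randomly censored trials at the current point. The server combines their averages and takes one step.

### 3.1 Cutoffs, weights, and deadlines

A *design at scale $t$* consists of numbers $\nu_i(u)\ge0$, indexed by workers $i$ and integers $1\le u\le s_it$, such that
$$
\sum_u\nu_i(u)\,\mathbb E[\tau\wedge u]\le s_it\quad\text{for every }i. \tag{2}
$$
One may read $\nu_i(u)$ as the number of trials with cutoff $u$ planned for worker $i$. Define
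$$
m_i=\sum_u\nu_i(u),\qquad N(v)=\sum_i\sum_{u\ge v}\nu_i(u).
$$
The nonincreasing function $N(v)$ counts the planned trials that could finish a sample of length $v$. A design, together with an integer $U$ for which $N(U)>0$, is *$\delta$-accurate* if
$$
\mathbb P\{\tau>U\}\le q,\qquad \|1/N(\tau\wedge U)\|_\beta\le2q^{1/r}. \tag{3}
$$
The first condition controls the bias, and the second controls the variance.

Random truncation with inverse-probability weights is classical [6, 7]. Feldman and Romano [8] combine it with worst-case reserves to meet a hard budget when costs are unknown. We also keep a reserve: a round lasts $4t$ seconds, while no trial lasts more than $t$.

> **Algorithm 1: RACE**
>
> **Input:** a design at scale $t$, and $U$. Set $x^0=0$ and $R=\lceil8L\Delta/\varepsilon^2\rceil$.
>
> For $k=0,\dots,R-1$:
> 1. For $4t$ seconds, each worker with $m_i>0$ runs consecutive trials at $x^k$. For each trial, it draws an independent cutoff $C$ with $\mathbb P\{C=u\}=\nu_i(u)/m_i$, and aborts after $C$ units of work.
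> 2. A trial with $\tau(x^k,\xi)\le C\wedge U$ records $g(x^k,\xi)/N(\tau(x^k,\xi))$. Any other trial records zero.
> 3. Worker $i$ discards any trial still in progress at the deadline. It averages its records, including the zeros, to obtain $\overline Y_i$.
> 4. Set $G=\sum_im_i\overline Y_i$ and $x^{k+1}=x^k-\frac{\varepsilon}{2L}G/|G|$, with $0/0=0$.
>
> **Output:** a uniformly chosen point among $x^0,\dots,x^{R-1}$.

### 3.2 The critical time scale

For a function $y:\overline{\mathbb N}\to[0,1]$, let
$$
\mathcal I_t(y)=\sum_{i=1}^ns_it\max_{1\le u\le s_it}\frac{\mathbb E[y(\tau)\mathbf 1\{\tau\le u\}]}{\mathbb E[\tau\wedge u]},
$$
where $u$ is an integer and an empty maximum is zero. If a completed trial of length $u$ yields $y(u)$ units of information, then $\mathcal I_t(y)$ bounds the expected information collected in $t$ seconds. It is nondecreasing in $t$. Define
$$
t_\star(\delta)=\inf\bigl\{t>0:\ \mathcal I_t(y)\ge1\text{ for every }y\text{ with }\mathbb E\,y(\tau)^r\ge q\bigr\}. \tag{4}
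$$

### 3.3 Theoretical time guarantees

We begin with the upper bound.

**Theorem 1 (Upper bound).** *Let $\varepsilon\le\sigma$ and $\delta=\varepsilon/(40\sigma)$. With a $\delta$-accurate design, RACE stops at time $4Rt$ and satisfies $\mathbb E|\nabla f(\widehat x)|\le\varepsilon$. Such a design exists for every $t>t_\star(\delta)$. Hence*
$$
T_\star(\varepsilon)\le4\Bigl\lceil\frac{8L\Delta}{\varepsilon^2}\Bigr\rceil\,t_\star\Bigl(\frac{\varepsilon}{40\sigma}\Bigr).
$$

The running time is deterministic, even if some trials would never finish. The proof is in Appendix B.

**Theorem 2 (Lower bound).** *There is a universal $c>0$ such that, if $\varepsilon\le2^{-18}\sigma$ and $\varepsilon^2\le cL\Delta$, then*
$$
T_\star(\varepsilon)\ge c\,\frac{L\Delta}{\varepsilon^2}\,t_\star\Bigl(\frac{2^{17}\varepsilon}{\sigma}\Bigr).
$$
*This holds even if the lengths do not depend on $x$ and have exactly the law of $\tau$.*

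Appendix C proves this result. The constants appear inside $t_\star$ because a quantile of $\tau$ can jump by an arbitrary factor. In two cases the time scale has a closed form.

**Theorem 3 (Closed forms).** *Define $H$ as follows.*

*(a) For unit speeds and any $p\in(1,\infty]$,*
$$
H(\delta)=Q+\frac{\|\tau\wedge Q\|_r}{n\,q^{1/r}}.
$$
*(b) For arbitrary speeds and $p\le2$,*
$$
H(\delta)=\min_{1\le m\le n}\max\Bigl\{\frac Q{s_m},\ \frac{\mathbb E[\tau\wedge Q]}{q\,(s_1+\dots+s_m)}\Bigr\}.
$$
*In both cases, under the conditions of Theorem 2,*
$$
\frac c3\,\frac{L\Delta}{\varepsilon^2}\,H\Bigl(\frac{2^{17}\varepsilon}\sigma\Bigr)\le T_\star(\varepsilon)\le4R\,H\Bigl(\frac\varepsilon{80\sigma}\Bigr).
$$
*In case (a), given any deadline $T\ge4RH(\varepsilon/(80\sigma))$, RACE succeeds without knowing $\sigma$ or the law of $\tau$. The lower bound in case (a) also holds for algorithms that inspect sample lengths for free before choosing which samples to run.*

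The rule in case (a) is simple. Set $t=T/(4R)$ and draw $C\le\lfloor t\rfloor$ with $\mathbb P\{C\ge u\}=u^{r-1}$. Multiply a completed gradient of length $u$ by $u^{1-r}$, and give the workers' averages equal weight. Appendix D contains the proof.

## 4 Consequences

**Constant lengths.** For $\tau\equiv1$ and $p=2$, case (b) gives time of order
$$
\frac{L\Delta}{\varepsilon^2}\min_m\max\Bigl\{\frac1{s_m},\ \frac{\sigma^2}{\varepsilon^2(s_1+\dots+s_m)}\Bigr\},
$$
which recovers the complexity in [1]. The remaining examples use unit speeds.

**Parallelism can be useless.** Let $p=2$ and $\delta=2^{17}\varepsilon/\sigma$. Let $\tau=\lceil\delta^{-2}\rceil$ with probability $2\delta^2$, and $\tau=1$ otherwise. Then $\mathbb E\tau\le3$ but $Q\ge\delta^{-2}$. Theorem 3 gives $T_\star\asymp L\Delta\sigma^2/\varepsilon^4$ for *every* $n$. If lengths were independent of gradients, aborting after one unit of work would give a linear speedup for $n\le\sigma^2/\varepsilon^2$.

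**Power-law lengths.** Suppose that $p\ge2$ and $\mathbb P\{\tau>u\}\asymp u^{-a}$, where $a>0$ and $a\ne r$. With constants depending on $p$ and the law,
$$
T_\star(\varepsilon)\asymp\frac{L\Delta}{\varepsilon^2}\left[\Bigl(\frac\sigma\varepsilon\Bigr)^{p'/a}+\frac{\sigma^2}{n\varepsilon^2}\right].
$$
For bounded noise and $1/2<a<1$, one worker needs time of order $L\Delta\sigma^2/\varepsilon^4$. This is the unit-cost rate, although the mean length is infinite. A fixed cutoff cannot achieve it.

**Proposition 1 (Fixed cutoffs).** *Let $n=s_1=1$, $p=\infty$, and $\delta=2^{17}\varepsilon/\sigma$, under the conditions of Theorem 2. An algorithm that aborts trials exactly when they reach a fixed length $C\in\overline{\mathbb N}$ needs time at least $\frac c2\,\frac{L\Delta}{\varepsilon^2}\,\mathbb E[\tau\wedge Q]/\delta^2$.*

In the last example, this exceeds the optimum by a factor of order $(\sigma/\varepsilon)^{1/a-1}$.

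## 5 Discussion

For identical workers, each step has two costs. One is a high quantile of the length, which additional workers cannot reduce. The other is divided among the workers, and is governed by a truncated moment whose order falls from $1$ to $1/2$ as the noise becomes lighter. A method with synchronous rounds attains both, so stale gradients cannot improve the worst-case order in this class.

Our results have several limitations. The constants are not optimized, and the lower bound excludes the nearly noiseless regime. For unequal speeds, the design uses the reference law. We do not treat convex objectives or smooth individual sample losses, for which faster methods may exist.

## References

[1] A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

[2] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025.

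[3] Y. Wu and L. Luo. Optimal asynchronous stochastic nonconvex optimization under heavy-tailed noise. arXiv:2601.19379, 2026.

[4] A. Maranjyan, O. Shaikh Omar, and P. Richtárik. MindFlayer SGD: Efficient parallel SGD in the presence of heterogeneous and random worker compute times. *UAI*, 2025.

[5] G. Begunov and A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.

[6] D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[7] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[8] S. Feldman and Y. Romano. Dynamic budget allocation for LLM evaluation under hard resource constraints. arXiv preprint, 2026.

[9] K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

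[10] T. Dahan, R. Reshef, S. Goldstein, and K. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. Preprint, 2026.

[11] C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour. Cost-aware learning. arXiv:2604.28020, 2026.

[12] P. Glynn and P. Heidelberger. Bias properties of budget constrained simulations. *Operations Research*, 1990.

[13] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[14] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[15] J. Jin. A tight lower bound for smooth nonconvex stochastic optimization with bounded gradient noise. Preprint, 2026.

## Appendix A. Additional Related Work

Convergence rates for particular asynchronous methods are known under arbitrary delays [9] and under data-dependent delays [10]. Our question concerns the best wall-clock time among all methods, including those that abort computations. MindFlayer SGD [4] uses fixed cutoffs for random times, in a model where truncation causes no bias. Mohri et al. [11] study importance sampling with known sample costs, where the square root of the cost also appears. Theorem 3(a) shows that, in our class, knowing the costs in advance changes only the constants.

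The unbiasedness in Lemma 1 is a classical exchangeability argument from budget-constrained simulation [12]. The gated chain and the soft projection in Appendix C follow Carmon et al. [13]. Placing the noise at the frontier of the chain is due to Arjevani et al. [14], and charging time to each link follows [1]. Our construction gives each link its own block and lets the sample length determine how much of that block is revealed.

We do not claim the unit-cost, bounded-noise case of Theorem 2 as new; see [15]. References [10] and [15] are cited from memory, and no proof below relies on them.

## Appendix B. Complete Upper-Bound Proofs

### B.1 Averaging under a deadline

Write $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$.

**Lemma 1 (Deadline averages).** *Let $(Y_j,c_j)$ be i.i.d. pairs, with $Y_j$ integrable and $1\le c_j\le h$. Put $K=\max\{k:c_1+\dots+c_k\le4h\}$ and $\overline Y=K^{-1}\sum_{j\le K}Y_j$. Then*
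$$
\mathbb E\overline Y=\mathbb EY_1,\qquad \operatorname{Var}\overline Y\le\frac{\mathbb Ec_1}h\operatorname{Var}Y_1 .
$$

*Proof.* We have $4\le K\le4h$, and the event $\{K=k\}$ is invariant under permutations of the first $k$ pairs. Hence $\mathbb E[\overline Y\mathbf 1\{K=k\}]=\mathbb E[Y_1\mathbf 1\{K=k\}]$. Summing over $k$ proves the first claim.

For the second, we may assume that $Y_1$ is centered and square integrable. The same symmetry and $\mathbb E\langle Y_1,Y_2\rangle=0$ give
$$
\mathbb E|\overline Y|^2=\mathbb E\Bigl[\frac{|Y_1|^2}K+\Bigl(1-\frac1K\Bigr)\langle Y_1,Y_2\rangle\Bigr]=\mathbb E\frac{|Y_1-Y_2|^2}{2K}.
$$
Let $K'=\max\{k:c_3+\dots+c_{k+2}\le2h\}$. Then $2\le K'\le K$, and $K'$ is independent of $(Y_1,Y_2)$. The last display is therefore at most $\operatorname{Var}Y_1\cdot\mathbb E[1/K']$.

By maximality, $c_3+\dots+c_{K'+2}>h$. The argument for the first claim, applied to these costs, gives
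$$
\mathbb Ec_1=\mathbb E\frac{c_3+\dots+c_{K'+2}}{K'}\ge h\,\mathbb E\frac1{K'}.\qquad\square
$$

### B.2 The error of one round

**Lemma 2 (Gradient error).** *With a $\delta$-accurate design, a round at $x$ satisfies*
$$
\mathbb E|G-\nabla f(x)|\le5\delta\,(\sigma+|\nabla f(x)|).
$$

*Proof.* Abbreviate $g=g(x,\xi)$, $\tau_x=\tau(x,\xi)$, and $\Gamma=\sigma+|\nabla f(x)|$, so that $\|g\|_p\le\Gamma$. For a function $\phi$ of the sample, let $G[\phi]$ be the estimator with $\phi$ in place of $g$. It is linear in $\phi$, and $|G[\phi]|\le G[|\phi|]$.

Apply Lemma 1 to worker $i$, with $h=s_it$ and cost $\tau_x\wedge C$. By (1) and (2), the mean cost is at most $h/m_i$. The workers are independent, and $\sum_im_i\mathbb P_i\{C\ge v\}=N(v)$, where $\mathbb P_i$ is the cutoff law of worker $i$. Consequently,
$$
\mathbb EG[\phi]=\mathbb E[\phi\mathbf 1\{\tau_x\le U\}],\qquad \operatorname{Var}G[\phi]\le\mathbb E\frac{|\phi|^2}{N(\tau_x\wedge U)}. \tag{5}
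$$
Since $1/N(\cdot\wedge U)$ is nondecreasing, both conditions in (3) also hold for $\tau_x$. Hölder's inequality bounds the bias of $G$ by $\Gamma q^{1/p'}=\delta\Gamma$.

If $p\ge2$, then $\beta$ is conjugate to $p/2$ and $q^{1/r}=\delta^2$. Thus $\operatorname{Var}G\le2\delta^2\Gamma^2$, which suffices.

If $p<2$, then $1/N(\tau_x\wedge U)\le2q$ almost surely. Let $\Lambda=\Gamma q^{-1/p}$, $g_0=g\mathbf 1\{|g|\le\Lambda\}$, and $g_1=g-g_0$. By (5),
$$
\operatorname{Var}G[g_0]\le2q\Lambda^{2-p}\Gamma^p=2\delta^2\Gamma^2,
$$
$$
\mathbb E\bigl|G[g_1]-\mathbb EG[g_1]\bigr|\le2\mathbb E|g_1|\le2\Gamma^p\Lambda^{1-p}=2\delta\Gamma.
$$
The total error is at most $(3+\sqrt2)\delta\Gamma$. $\square$

### B.3 Existence of accurate designs

**Lemma 3 (Duality).** *If $t>t_\star(\delta)$, there is a $\delta$-accurate design at scale $t$.*

*Proof.* Maximizing $\mathbb E[N(\tau)y(\tau)]$ over the designs (2) gives exactly $\mathcal I_t(y)$. Setting $y=1$ beyond $s_1t$ leaves this objective unchanged and cannot decrease $\mathbb Ey(\tau)^r$. After this reduction, the functions with $\mathbb Ey(\tau)^r\ge q$ form a nonempty compact set in finite dimension. The set is convex because $r\le1$. The minimax theorem therefore gives a single design such that
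$$
\mathbb E[N(\tau)y(\tau)]\ge1\quad\text{whenever }\mathbb Ey(\tau)^r\ge q. \tag{6}
$$

Taking $y\equiv q$ shows that $N(1)\ge1/q$. Let $U$ be the largest integer with $N(U)\ge1/(2q)$. Set $y(u)=1$ for $u>U$. For $u\le U$, set $y(u)=(2qN(u))^{-1/(1-r)}$ if $r<1$, and $y(u)=0$ if $r=1$. Then $0\le y\le1$ and $Ny\le y^r/(2q)$ everywhere.

Suppose that $b=\mathbb Ey(\tau)^r\ge q$. The function $\widetilde y=(q/b)y$ then has $\mathbb E\widetilde y(\tau)^r\ge q$ and $\mathbb E[N(\tau)\widetilde y(\tau)]\le1/2$, contradicting (6). Thus $b<q$, and in particular $\mathbb P\{\tau>U\}<q$.

If $r<1$, then $(2qN(u\wedge U))^{-\beta}\le y(u)^r$ for all $u$. Hence $\|1/N(\tau\wedge U)\|_\beta\le2q^{1+1/\beta}=2q^{1/r}$. If $r=1$, this bound follows directly from the choice of $U$. $\square$

*Proof of Theorem 1.* The triangle inequality gives $\langle v,G/|G|\rangle\ge|v|-2|G-v|$ for every $v$. With $\eta=\varepsilon/(2L)$, smoothness therefore yields
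$$
f(x^{k+1})\le f(x^k)-\eta|\nabla f(x^k)|+2\eta|G-\nabla f(x^k)|+\eta\varepsilon/4.
$$
By Lemma 2 and $\varepsilon\le\sigma$, the conditional mean of $2|G-\nabla f(x^k)|$ is at most $(\varepsilon+|\nabla f(x^k)|)/4$. Summing over rounds gives
$$
\frac34\,\mathbb E|\nabla f(\widehat x)|\le\frac\Delta{\eta R}+\frac\varepsilon2\le\frac{3\varepsilon}4.
$$
Each round lasts $4t$ seconds, and Lemma 3 supplies the design. $\square$

## Appendix C. Complete Lower-Bound Proof

Let $\delta=2^{17}\varepsilon/\sigma\le1/2$ and $0<t<t_\star(\delta)$. By (4), we can fix $y$ with $\mathbb Ey(\tau)^r\ge q$ and $\mathcal I_t(y)\le1$.

### C.1 A chain of hidden directions

Write $x=(x_1,\dots,x_M)$ with $x_j\in\mathbb R^D$, and let $\theta_j\in\{\pm D^{-1/2}\}^D$. Define
$$
\rho(v)=\frac v{\sqrt{1+|v|^2}},\qquad z_0=1,\qquad z_j=\langle\theta_j,\rho(x_j)\rangle.
$$
Let $\Psi$ vanish on $(-\infty,1/16]$, and let $\Psi'$ be the symmetric tent of height $32$ supported on $[1/16,1/8]$. Then $\Psi=1$ on $[1/8,\infty)$. Set
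$$
F(x)=\frac12|x|^2-\sum_{j=1}^M\Psi(z_{j-1})(1+z_j).
$$

**Lemma 4 (Properties of the chain).** *The gradient of $F$ is $L_0$-Lipschitz for a universal $L_0$, and $F(0)-\inf F\le2M$. If $z_M\le1/8$, then $|\nabla F(x)|\ge1/8$.*

*Proof.* With $\omega=\sqrt{1+|v|^2}$, the Jacobian of $\rho$ is $(I-\rho\rho^\top)/\omega$. It has operator norm at most one and is $3$-Lipschitz. Each summand is therefore a product of two bounded functions with bounded, Lipschitz gradients, all with universal constants. Summands whose indices have the same parity act on disjoint blocks, which proves smoothness. Also, $F(0)=-1$ and $F\ge-2M$.

Let $j$ be the first index with $z_j\le1/8$, so that $\Psi(z_{j-1})=1$. Write $z=z_j$, and evaluate $\rho$ and $\omega$ at $x_j$. The $j$th block of the gradient is
$$
v=\omega\rho-\frac A\omega(\theta_j-z\rho),\qquad A=1+\Psi'(z)(1+z_{j+1})\in[1,65],
$$
with $A=1$ if $j=M$.

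If $\omega\le2$, then $z^2\le|\rho|^2\le3/4$ and $-\langle v,\theta_j\rangle=A(1-z^2)/\omega-\omega z$. This is at least $1/8$ when $z\le0$, and at least $63/128-1/4>1/8$ when $0<z\le1/8$. If $\omega>2$, then
$$
\langle v,\rho\rangle=\omega-\frac1\omega-\frac{Az}{\omega^3}\ge\frac32-\frac{65}{64}>\frac18.
$$
Since $|\theta_j|=1$ and $|\rho|\le1$, both cases give $|v|\ge1/8$. $\square$

### C.2 An oracle that reveals part of a block

A sample is $\xi=(\tau,\gamma,S)$, and its length is $\tau$. Given $\tau$, choose $\gamma\in[0,1]$ as follows.

- If $p\ge2$, let $\gamma^2=(\lfloor2^{-13}y(\tau)D\rfloor+1)/D$.
- If $p<2$, let $\gamma$ be Bernoulli with mean $2^{-13}y(\tau)$.

In both cases,
$$
\mathbb E[\gamma^2\mid\tau]\le2^{-13}y(\tau)+1/D,\qquad\|\gamma\|_{p'}\ge2^{-13/2}\delta. \tag{7}
$$
Given $(\tau,\gamma)$, let $S$ be a uniform subset of $\{1,\dots,D\}$ of size $\gamma^2D$. Let $\theta_j^S$ equal $\theta_j$ on $S$ and zero elsewhere. Define
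$$
w_j=\frac{\gamma^{p'-2}}{\mathbb E\gamma^{p'}}\,\theta_j^S,
$$
with $w_j=0$ if $\gamma=0$. Then $\mathbb Ew_j=\theta_j$ and $|w_j|=\gamma^{p'-1}/\mathbb E\gamma^{p'}$. It follows that $\|w_j\|_p=1/\|\gamma\|_{p'}\le91/\delta$.

For $j\le M$, define
$$
g^{(j)}(x,\xi)=\nabla_x\Bigl[\frac12|x|^2-\sum_{1\le l<j}\Psi(z_{l-1})(1+z_l)-\Psi(z_{j-1})\bigl(1+\langle w_j,\rho(x_j)\rangle\bigr)\Bigr],
$$
and let $g^{(M+1)}=\nabla F$. The vector $g^{(j)}$ uses only $\theta_1,\dots,\theta_{j-1}$ and the coordinates of $\theta_j$ in $S$. The oracle returns $g=g^{(j(x))}$, where
$$
j(x)=1+\max\{0\le l\le M:z_l>1/16\}.
$$

If $j(x)=M+1$, the answer is exact. If $j=j(x)\le M$, then $\Psi(z_l)=\Psi'(z_l)=0$ for all $l\ge j$. Holding $j$ fixed in the differentiation, we obtain
$$
g(x,\xi)-\nabla F(x)=-\nabla_x\bigl[\Psi(z_{j-1})\langle w_j-\theta_j,\rho(x_j)\rangle\bigr].
$$
This vector has mean zero and norm at most $33|w_j-\theta_j|$. The oracle is therefore unbiased, and
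$$
\|g(x,\xi)-\nabla F(x)\|_p\le33\cdot92/\delta. \tag{8}
$$

### C.3 The time needed to cross the chain

**Lemma 5 (Slow progress).** *Let $T\le Mt/2$. For sufficiently large $D$ and independent uniform $\theta_1,\dots,\theta_M$, every algorithm with deadline $T$ satisfies $\mathbb E|\nabla F(\widehat x)|\ge1/32$.*

*Proof.* At most $B=T\sum_is_i$ trials complete. We run the algorithm against a simulator, and show that the simulator usually agrees with the oracle.

**The simulator.** It maintains a level $\ell$, initially $1$, and a set $\mathcal E$ of coordinates, initially empty. The *exposed* signs are all those of $\theta_1,\dots,\theta_{\ell-1}$, together with those of $\theta_\ell$ in $\mathcal E$. A trial inherits the level at its start. When a trial of level $\ell$ at a point $x$ completes, the simulator does the following.

1. If the current level is still $\ell\le M$, it adds the trial's set $S$ to $\mathcal E$.
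2. It returns $g^{(j)}(x,\xi)$ with $j=1+\max\{0\le l<\ell:z_l>1/16\}$.
3. If $\#\mathcal E>D/1024$, it raises the current level by one and empties $\mathcal E$.

These operations read only exposed signs. Conditional on the samples, the algorithm's randomness, and the exposures so far, the other signs remain independent and uniform.

**Agreement with the oracle.** Call a point chosen at level $\ell$ *good* if $z_l\le1/16$ for all $l\ge\ell$. At a good point, the simulator and the oracle give the same answer. The exposed coordinates contribute at most $\sqrt{1/1024}=1/32$ to each such $z_l$. By Hoeffding's inequality, the others contribute more than $1/32$ with probability at most $e^{-D/2048}$.

No sign is exposed between consecutive completion times. Of the trials started in such an interval, at most $n$ are still running at its end, and they are determined before the next exposure. Every completed trial arises in this way. A union bound shows that the output and the points of all completed trials are good, except with probability $(nB+1)Me^{-D/2048}$. Choose $D\ge2^{13}B$ so that this probability is at most $1/4$.

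**Information in one window.** Let $T_\ell$ be the time at which level $\ell\le M$ begins. Let $\mathcal W_\ell$ be the set of trials of level $\ell$ completed by time $(T_\ell+t)\wedge T$. This set is empty if the level is never reached. We claim that
$$
\mathbb E\sum_{k\in\mathcal W_\ell}y(\tau_k)\le1. \tag{9}
$$

Index a trial by its worker $i$ and its position in that worker's sequence. Fix all randomness except its sample, and run the simulation with its length replaced by $\infty$. If it starts at level $\ell$, let $C$ be the work it receives by time $(T_\ell+t)\wedge T$. Otherwise, let $C=0$. Then $C\le s_it$, and $C$ is independent of the actual length $\tau$.

The modified and actual simulations agree until this trial completes. Thus the trial belongs to $\mathcal W_\ell$ exactly when $\tau\le C$. If it has level $\ell$, it uses $\tau\wedge C$ units of work in the window.

Let $\lambda_i$ be the $i$th maximum in the definition of $\mathcal I_t(y)$. Since finite lengths are integers, conditioning on $C$ gives
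$$
\mathbb E[y(\tau)\mathbf 1\{\tau\le C\}]\le\lambda_i\,\mathbb E[\tau\wedge C].
$$
Worker $i$ performs at most $s_it$ units of work in the window. Summing over trials and workers bounds the left side of (9) by $\sum_i\lambda_is_it=\mathcal I_t(y)\le1$.

**Counting levels.** Given its length, a trial's membership in $\mathcal W_\ell$ is independent of its value of $\gamma$. By (7) and (9),
$$
\mathbb E\sum_{k\in\mathcal W_\ell}\gamma_k^2\le2^{-13}+B/D\le2^{-12}.
$$
Call level $\ell$ *short* if it ends by time $(T_\ell+t)\wedge T$. This requires the sum above to exceed $2^{-10}$, so it has probability at most $1/4$.

To reach level $M+1$ by time $T\le Mt/2$, at least $M/2$ levels must be short. By Markov's inequality, this has probability at most $1/2$. Hence, with probability at least $1/4$, the simulation agrees with the real run and ends with a good output at a level at most $M$. That output has $z_M\le1/16$, and Lemma 4 completes the proof. $\square$

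*Proof of Theorem 2.* Set $\kappa=33\varepsilon$, $M=\lfloor L\Delta/(2L_0\kappa^2)\rfloor$, and
$$
f(x)=\frac{\kappa^2L_0}L\,F\Bigl(\frac{Lx}{\kappa L_0}\Bigr).
$$
Use the oracle $\kappa\,g(Lx/(\kappa L_0),\xi)$. By Lemma 4, $f$ has an $L$-Lipschitz gradient and initial gap at most $\Delta$. By (8), the $p$-norm of the noise is at most $33^2\cdot92\,\varepsilon/\delta<\sigma$.

For a deadline $T\le Mt/2$, Lemma 5 gives $\mathbb E|\nabla f(\widehat x)|\ge33\varepsilon/32$ on average over the directions, and hence for some fixed choice of them. For a small enough universal $c$, the condition $\varepsilon^2\le cL\Delta$ ensures $M\ge1$ and $M/2\ge cL\Delta/\varepsilon^2$. Let $t$ increase to $t_\star(\delta)$. $\square$

## Appendix D. Closed Forms and Fixed Cutoffs

If $Q=\infty$, then for every $t$ the function $y(u)=\mathbf 1\{u>s_1t\}$ has $\mathbb Ey(\tau)^r>q$ and $\mathcal I_t(y)=0$. Thus $t_\star(\delta)=H(\delta)=\infty$. We assume below that $Q$ is finite.

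### D.1 Identical workers

*Proof of Theorem 3(a).* If $t<Q$, take $y(u)=\mathbf 1\{u>t\}$. Then $\mathbb Ey(\tau)^r>q$ and $\mathcal I_t(y)=0$.

If $Q\le t\le\|\tau\wedge Q\|_r/(2nq^{1/r})$, take $y(u)=u/(2nt)$ for $u\le t$, and $y(u)=1$ otherwise. Then $\mathcal I_t(y)\le1/2$. Moreover, $y(u)\ge(u\wedge Q)/(2nt)$, so $\mathbb Ey(\tau)^r\ge q$. Together, the two cases give $t_\star(\delta)\ge H(\delta)/3$.

For both choices of $y$, the sum in (9) is at most $1/2$ on every run. Indeed, the trials in $\mathcal W_\ell$ have lengths at most $t$ and total length at most $nt$. Lengths carry no information about the hidden signs, so the rest of Lemma 5 is unchanged if the algorithm selects samples by their lengths. This proves the lower bound for such algorithms as well.

For the upper bound, let $t\ge H(\delta)$ and $U=\lfloor t\rfloor\ge Q$. Then
$$
\mathbb E(\tau\wedge t)^r\le\mathbb E(\tau\wedge Q)^r+qt^r\le2q(nt)^r. \tag{10}
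$$
Give every worker the cutoff law $\mathbb P\{C\ge u\}=u^{r-1}$ on $\{1,\dots,U\}$, and set $m_i=(nt)^{1-r}/(4nq)$. Since $\sum_{u\le k}u^{r-1}\le2k^r$, inequality (10) gives $m_i\mathbb E[\tau\wedge C]\le t$. Thus (2) holds.

For $u\le U$, we have $1/N(u)=4q\,(u/(nt))^{1-r}$. Using (10) again,
$$
\|1/N(\tau\wedge U)\|_\beta\le4q(2q)^{1/\beta}=2(2q)^{1/r}.
$$
Also, $\mathbb P\{\tau>U\}\le q$ and $2q\le(2\delta)^{p'}$. The design is therefore $2\delta$-accurate, and Theorem 1 applies when $\delta=\varepsilon/(80\sigma)$. Finally, $m_i/N(u)=u^{1-r}/n$, so the estimator uses neither $\sigma$ nor the law of $\tau$. $\square$

### D.2 Arbitrary speeds

*Proof of Theorem 3(b).* Here $r=1$. Let $t=H(\delta)$, and let $m$ attain the minimum. Set $U=Q$ and $\nu_i(Q)=s_it/\mathbb E[\tau\wedge Q]$ for $i\le m$, with all other entries zero. Then (2) holds and $N(Q)\ge1/q$. The design is $\delta$-accurate, and hence $2\delta$-accurate, so Theorem 1 gives the upper bound.

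For the lower bound, note that $\mathbb P\{\tau>Q\}\le q<\mathbb P\{\tau\ge Q\}$. Choose $y=0$ below $Q$ and $y=1$ above $Q$, with $y(Q)$ such that $\mathbb Ey(\tau)=q$. Then
$$
\mathcal I_t(y)\le\frac{qt}{\mathbb E[\tau\wedge Q]}\sum_{i:\,s_it\ge Q}s_i.
$$
By the definition of $H$, this is less than one whenever $t<H(\delta)$. Hence $t_\star(\delta)\ge H(\delta)$, and Theorem 2 applies. $\square$

### D.3 Fixed cutoffs

*Proof of Proposition 1.* Here $q=\delta$ and $r=1/2$. Appendix C uses the condition $\mathcal I_t(y)\le1$ only to prove (9), so it suffices to verify (9) directly.

If $C<Q$, take $y(u)=\mathbf 1\{u>C\}$. Then $\mathbb Ey(\tau)^r>q$, and no completed trial contributes to (9). The lower bound holds for every $t$.

If $C\ge Q$, take $y\equiv\delta^2$, so that $\mathbb Ey(\tau)^r=q$, and let $t=\mathbb E[\tau\wedge Q]/(2\delta^2)$. Since $\mathbb E[\tau\wedge Q]\ge\delta Q$ and $\delta\le1/2$, we have $t\ge Q$. The values $\tau_k\wedge Q$ of the trials started in a window sum to at most $t+Q\le2t$. The decision to start a trial is independent of its length, so the expected number of these trials is at most $2t/\mathbb E[\tau\wedge Q]=\delta^{-2}$. This proves (9), and the proof of Theorem 2 gives the lower bound $c(L\Delta/\varepsilon^2)\,t$. $\square$
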